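\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}{Open Question}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\val}{val}
\title{Locally Random Set Systems with Polynomial Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hoberg and Rothvoss showed that $m$ independent random sets have discrepancy at most $1$ once the number $n$ of elements is a large enough polynomial in $m$. We ask how much independence between the sets this requires, while the elements remain independent.

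Fix $\varepsilon,\alpha>0$, and let the frequency of an element be $t=m/2$ or $m^{\varepsilon}\le t\le m^{1-\varepsilon}$. We construct a random set system in which the memberships of an element in any $m^{1-\varepsilon}$ sets are independent up to total variation distance $m^{-\alpha}$. Nevertheless, for every $n\ge m$ its discrepancy is $m^{\Omega(1)}$ with high probability. Conversely, if any $k\ge160\ln m$ memberships are independent up to distance $m^{-26}$ and $n\ge m^{17}$, then the discrepancy is $O(\sqrt{m/k})$ with high probability. So in this regime, discrepancy $m^{o(1)}$ is guaranteed precisely when $k=m^{1-o(1)}$. For exact $k$-wise independence and $t=m/2$ we prove a lower bound of $\frac14m^{\Omega(1/\log k)}$.
\end{abstract}

\section{Introduction}

A system of $m$ sets on $n$ elements is described by its \emph{incidence matrix} $\bm A\in\{0,1\}^{m\times n}$. Its \emph{discrepancy}
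\[
\disc(\bm A):=\min_{\bm x\in\{-1,1\}^n}\|\bm A\bm x\|_\infty
\]
measures how evenly one coloring of the elements can split all the sets. Spencer's theorem~\cite{Spe85}, together with a standard linear algebraic reduction, gives $\disc(\bm A)=O(\sqrt m)$ for every $n$. Hadamard matrices show that this is tight.

Random set systems do much better when elements are plentiful. Ezra and Lovett~\cite{EL19} proved a constant bound when each element picks $t$ random sets and $n\gg m^t$. Hoberg and Rothvoss~\cite{HR19} considered independent entries with mean $p\le\frac12$. Writing $t:=pm$, they used Fourier analysis to show that $\disc(\bm A)\le1$ is likely once $n\ge Cm^2\log m$ and $t\ge C\log n$. The requirement was lowered to $n\ge Cm\log m$ by Potukuchi~\cite{Pot18} for $p=\frac12$, and by Altschuler and Niles-Weed~\cite{ANW22} for all $p$. Franks and Saks~\cite{FS20} treated general column distributions. For large $n$ they bound the discrepancy by twice the $\ell_\infty$ covering radius of the lattice that the columns generate.

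These works concentrate on the number of elements. The theorem of Hoberg and Rothvoss uses a second resource, namely the \emph{independence} of the sets. Many probabilistic arguments need very little of it; see Alon and Nussboim~\cite{AN08} for the case of random graphs. One might therefore expect that any set system that looks random locally has small discrepancy when $n$ is large. We show that this is far from true.

We use the standard notion of almost $k$-wise independence~\cite{NN93}. Fix a density $0<p\le\frac12$ and put $t:=pm$. A distribution $\mu$ on $\{0,1\}^m$ is \emph{$(k,\delta)$-independent} if its marginal on every set $V$ of at most $k$ coordinates is within total variation distance $\delta$ of the product distribution $\Ber(p)^V$. We write $\bm A\sim\mu^n$ if the $n$ columns of $\bm A$ are independent samples from $\mu$. In all of our results $m$ is large, and ``with high probability'' means with probability $1-e^{-\Omega(m)}$. The main theorem is the following lower bound.

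\begin{theorem}\label{thm:main}
For all $0<\varepsilon<\frac12$ and $\alpha>0$ there is a $c>0$ such that the following holds for all large $m$. Suppose that $p=\frac12$ or $m^\varepsilon\le t\le m^{1-\varepsilon}$. Then there is an $(m^{1-\varepsilon},m^{-\alpha})$-independent distribution $\mu$ such that, for every $n\ge m$, the matrix $\bm A\sim\mu^n$ satisfies $\disc(\bm A)\ge m^c$ with high probability.
\end{theorem}

For example, take $n=m^{100}$ and $\alpha=101$. Any given $m^{0.99}$ of the sets, observed on \emph{all} $n$ elements, are then within distance $1/m$ of the model of Hoberg and Rothvoss. Still the whole system has polynomial discrepancy, and adding more elements does not help.

The amount of independence in Theorem~\ref{thm:main} cannot be raised to $m^{1-o(1)}$.

\begin{theorem}\label{thm:upper}
Let $t\ge1$ and $160\ln m\le k\le m$, and let $\mu$ be $(k,m^{-26})$-independent. If $n\ge m^{17}$, then $\bm A\sim\mu^n$ satisfies $\disc(\bm A)\le18\sqrt{m/k}$ with high probability.
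\end{theorem}

We have not optimized the constants. For fixed $\alpha\ge26$, for $n\ge m^{17}$ and for the densities in Theorem~\ref{thm:main}, we conclude that $(k,m^{-\alpha})$-independence guarantees discrepancy $m^{o(1)}$ \emph{if and only if} $k=m^{1-o(1)}$.

If no error at all is allowed, we obtain a weaker tradeoff.

\begin{theorem}\label{thm:exact}
Let $p=\frac12$ and $2\le k\le m$. There is a $(k,0)$-independent distribution $\mu$ such that, for every $n\ge m$, the matrix $\bm A\sim\mu^n$ satisfies $\disc(\bm A)\ge\frac14m^{1/(4\log_2(2k))}$ with high probability.
\end{theorem}

This bound is polynomial for every constant $k$ and unbounded for every $k=m^{o(1)}$. The closest earlier example that we know of is the Walsh--Hadamard system. Its columns and their complements are $3$-wise independent, but far from $4$-wise independent. We are not aware of an earlier growing lower bound under $4$-wise independence in the regime of~\cite{HR19}.

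Vectors and matrices are set in bold, and $\bm A^j$ is the $j$th column of $\bm A$.

\section{Overview and Preliminaries}

Our obstruction is arithmetic. For a family $\mathcal V$ of integer vectors and an integer $q\ge2$, define
\[
\size_q(\mathcal V):=\log_2\big|\text{the additive group generated by $\mathcal V$ modulo $q$}\big|.
\]
Deleting coordinates does not increase this quantity. The full cube $\{0,1\}^m$ has size $m\log_2q$. We will construct distributions whose support has size $o(m)$ for some $q=m^{\Omega(1)}$.

This has a simple meaning in the Fourier picture of~\cite{HR19}. For a uniform coloring $\bm x$, the Fourier transform of $\bm A\bm x$ is $\prod_j\cos(2\pi\langle\bm A^j,\bm\theta\rangle)$. With independent entries it has spikes only at half-integral points. In our examples it has absolute value $1$ at $q^{(1-o(1))m}$ points of the torus. The proof has three steps.

\begin{enumerate}
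\item[(1)] If the columns have linear rank over the reals but size $o(m)$ modulo $q$, then the discrepancy is at least $q/2$ with high probability. We start from a fact used by Franks and Saks~\cite{FS20}: if $\Lambda$ is the lattice generated by the columns, then all vectors $\bm A\bm x$ lie in one coset of $2\Lambda$. There are exponentially many cosets, and few of them contain a short vector.

\item[(2)] Curves of bounded degree in $\F_{2^s}^d$ generate a small group modulo $q=2^{\Omega(s)}$. Modulo $2$, this is the phenomenon behind the lifted Reed--Solomon codes of Guo, Kopparty and Sudan~\cite{GKS13}; see~\cite{LN21} for a version with curves. We borrow their idea of looking for common runs of zeros in binary expansions. To pass to powers of $2$ we use Teichm\"uller monomials, as Chandler, Sin and Xiang~\cite{CSX06} do for subspaces. Each run of zeros contributes one more factor of $2$.

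\item[(3)] We index the sets by the points of $\F_{2^s}^d$ and assemble each column from random curves. A curve rarely has many points in a given set of $m^{1-\varepsilon}$ rows. So bounded independence along the curves gives almost $m^{1-\varepsilon}$-wise independence of the column.
\end{enumerate}

Throughout, $\F$ is the field with $Q=2^s$ elements. For $R\le Q$, the values of a uniform polynomial of degree less than $R$ over $\F$ are uniform and $R$-wise independent. Hence
\[
\mathcal C_R:=\{x\mapsto\mathrm{Tr}_{\F/\F_2}(h(x)):h\in\F[X],\ \deg h<R\}\subseteq\{0,1\}^{\F}
\]
is a binary linear code of dimension at most $Rs$, and a uniform codeword has unbiased, $R$-wise independent coordinates. We write $\TV$ for total variation distance and $\KL$ for relative entropy in nats.

\section{From congruences to discrepancy}

The next lemma holds for all $n\ge m$ and needs no estimate on how fast sums of columns equidistribute. We achieve this by working with the lattice generated by a larger sample.

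\begin{lemma}\label{lem:key}
Let $t\ge32$, let $\mu$ be $(2,m^{-3})$-independent, and suppose that $\size_q(\mathrm{supp}\,\mu)\le m/200$. Then for every $n\ge m$, the matrix $\bm A\sim\mu^n$ satisfies $\disc(\bm A)\ge q/2$ with high probability.
\end{lemma}

\begin{proof}
Put $r:=\lfloor m/64\rfloor$. We first claim that $\bm a\sim\mu$ lies in a given real subspace $U$ of dimension less than $r$ with probability at most $\frac12$.

Let $\bm b:=\bm a-p\bm1$. The entries of $\E[\bm b\bm b^T]$ are within $2m^{-3}$ of those of $p(1-p)\bm I$, so $\E[\bm b\bm b^T]\preceq2p\bm I$. By Chebyshev's inequality $\Pr[\|\bm a\|_1<t/2]\le8/t\le\frac14$, and outside this event $\|\bm b\|_2^2\ge t/8$. Let $\bm\Pi$ be the orthogonal projection onto the span of $U$ and $\bm1$. Then $\E\|\bm\Pi\bm b\|_2^2\le2pr$, and so
\[
\Pr\big[\|\bm\Pi\bm b\|_2^2\ge t/8\big]\le16r/m\le\tfrac14.
\]
Since $\bm a\in U$ implies $\bm\Pi\bm b=\bm b$, the claim follows.

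Now draw $2n$ independent samples $\bm a_1,\ldots,\bm a_{2n}$ and a uniform $n$-element set $I\subseteq[2n]$. The matrix $\bm A$ with columns $(\bm a_j)_{j\in I}$ has distribution $\mu^n$. By the claim and a Chernoff bound, the $2n$ samples have rank at least $r$ with high probability. Fix such samples and let $\Lambda$ be the lattice that they generate. The group $\Lambda/2\Lambda$ is an $\F_2$-space of dimension at least $r$, and it is spanned by the samples. So there is a set $B\subseteq[2n]$ of $r$ indices whose samples are linearly independent in $\Lambda/2\Lambda$.

We bound the probability that $\bm A\bm1$ lies in a given coset of $2\Lambda$. Given $I\setminus B$, at most one choice of $I\cap B$ leads to that coset, and $I\cap B$ is uniform among the subsets of $B$ of the appropriate cardinality. Hence the probability is at most
\[
\sum_{i=0}^r\frac{\Pr[|I\cap B|=i]}{\binom ri}\le(r+1)\max_{B'\subseteq B}\Pr[I\cap B=B']\le(r+1)\Big(\frac23\Big)^r.
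\]
For the last step, reveal the indices of $B$ one at a time. Either outcome has conditional probability at most $n/(2n-r)\le\frac23$.

For every coloring $\bm x$ we have $\bm A\bm x\in\bm A\bm1+2\Lambda$. Distinct integer vectors of $\ell_\infty$-norm less than $q/2$ are distinct modulo $q$, so $\Lambda$ contains at most $2^{m/200}$ of them. Therefore
\[
\Pr_I\big[\disc(\bm A)<q/2\big]\le2^{m/200}(r+1)(2/3)^r=e^{-\Omega(m)}.\qedhere
\]
\end{proof}

\section{Binary codes modulo a power of two}

A binary code of small dimension remains small when its words are added modulo $2^J$ instead of modulo $2$. The reason is an identity familiar from the theory of divisible codes~\cite{War90}.

\begin{lemma}\label{lem:xor}
Let $\mathcal C$ be a binary linear code of dimension at most $D$, and let $1\le J\le D$. There is a family of at most $(eD/J)^J$ integer vectors such that every codeword, read as a $0/1$ vector, is an integer combination of them modulo $2^J$.
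\end{lemma}

\begin{proof}
For bits $c_1,\ldots,c_\ell$ we have
\[
c_1\oplus\cdots\oplus c_\ell=\frac12\Big(1-\prod_{i=1}^\ell(1-2c_i)\Big)=\sum_{\emptyset\ne S\subseteq[\ell]}(-2)^{|S|-1}\prod_{i\in S}c_i.
\]
The terms with $|S|>J$ vanish modulo $2^J$. So we can take the coordinatewise products of at most $J$ vectors from a basis of $\mathcal C$. There are at most $\sum_{i\le J}\binom Di\le(eD/J)^J$ of them.
\end{proof}

Note that $(eD/J)^J$ is increasing in $J$ on $(0,D]$. We can already settle the exact case.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $s:=\lceil\log_2m\rceil$, $\lambda:=\log_2(2k)\ge2$ and $J:=\lfloor s/(4\lambda)\rfloor$. If $J=0$, the claimed bound is less than $1$. The uniform distribution then works, because with probability $1-2^{-m}$ some set has odd cardinality.

Otherwise let $\mu$ be the distribution of a uniform word of $\mathcal C_k$ restricted to $m$ coordinates, and let $q:=2^J$. We have $4ek\lambda=2e\lambda2^\lambda\le2^{3\lambda}$. So Lemma~\ref{lem:xor} gives
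\[
\size_q(\mathrm{supp}\,\mu)\le J\Big(\frac{eks}J\Big)^J\le s(4ek\lambda)^{s/(4\lambda)}\le s2^{3s/4}=o(m).
\]
By Lemma~\ref{lem:key}, with high probability $\disc(\bm A)\ge2^{J-1}\ge\frac14m^{1/(4\lambda)}$.
\end{proof}

For $k=m^{\Omega(1)}$ this argument gives only a constant. Theorem~\ref{thm:main} needs a different source of congruences.

\section{Curves modulo a power of two}

A \emph{curve of degree at most $R$} is a map $f=(f_1,\ldots,f_d):\F\to\F^d$ whose components are polynomials of degree at most $R$. Its \emph{incidence vector} $\bm v_f\in\Z^{\F^d}$ is given by $\bm v_f(\bm y):=|f^{-1}(\bm y)|$. This section proves the following bound.

\begin{lemma}\label{lem:curves}
For all $d,R\ge1$ there is a $\beta\in(0,1)$ such that for all large $s$ and all integers $1\le J\le\beta s$,
\[
\size_{2^J}\{\bm v_f:f\text{ is a curve of degree at most }R\}\le Q^{d-\beta}.
\]
\end{lemma}

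Let $q:=2^J$ with $1\le J\le s$. We work in the Galois ring $\cO:=(\Z/q\Z)[X]/(P)$, where $P$ is monic of degree $s$ and irreducible modulo $2$. It has $2^{sJ}$ elements, $\cO/2\cO=\F$, and its units are the elements that are nonzero modulo $2$. Every nonzero $c\in\cO$ is $2^{\val(c)}$ times a unit, where $0\le\val(c)<J$.

Elements that agree modulo $2$ have the same $q$th power in $\cO$, as one sees by squaring repeatedly. Moreover $z\mapsto z^q$ is an automorphism of $\F$. So for $z\in\F$ we can define the \emph{Teichm\"uller lift} $\tau(z)\in\cO$ as the $q$th power of any lift of $z^{1/q}$. The map $\tau$ is multiplicative, and $\tau(z)$ reduces to $z$ modulo $2$. We use the convention $0^0=1$.

Let $\sigma(E)$ be the number of ones in the binary expansion of an integer $E\ge0$. Recall that $\sigma(2E)=\sigma(E)$ and $\sigma(E+E')\le\sigma(E)+\sigma(E')$.

\begin{lemma}\label{lem:teich}
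The lift $\tau$ has the following properties.
\begin{enumerate}
\item[(i)] If $\sigma(E)<s$, then $\sum_{z\in\F}\tau(z)^E=0$.
\item[(ii)] Let $g\in\F[X]$ have degree less than $2^\lambda$, where $\lambda\ge0$ is an integer. Then there are $c_E\in\cO$ with $\tau(g(z))=\sum_Ec_E\,\tau(z^{1/q})^E$ for all $z\in\F$, and with $\sigma(E)\le\lambda+\val(c_E)$ whenever $c_E\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $E=0$ the sum is $Q$, which is zero in $\cO$. Every positive multiple of $Q-1$ has digit sum at least $s$: repeatedly replacing it by the sum of its base-$Q$ digits leads to $Q-1$ and never increases $\sigma$. So if $E>0$, then $Q-1$ does not divide $E$, and $\tau(\omega)^E-1$ is a unit for a generator $\omega$ of $\F^*$. Multiplication by $\tau(\omega)^E$ only permutes the terms of the sum. Hence the sum vanishes.

(ii) Choose $h\in\cO[X]$ of degree less than $2^\lambda$ whose coefficients lift the $q$th roots of the coefficients of $g$. Then $h(\tau(z^{1/q}))$ lifts $g(z)^{1/q}$, and so its $q$th power is $\tau(g(z))$. Write $h^q=\sum_Ec_EX^E$, where $E<2^{J+\lambda}$. The derivative of $h^q$ is $qh^{q-1}h'=0$, which means that $Ec_E=0$ for all $E$. If $c_E\ne0$, then $E$ must be divisible by $2^{J-\val(c_E)}$. This leaves at most $\lambda+\val(c_E)$ binary digits of $E$ that can be nonzero.
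\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curves}]
For $\bm v\in(\Z/q\Z)^{\F^d}$ and $\bm b\in\{0,\ldots,Q-1\}^d$, define
\[
\hat{\bm v}(\bm b):=\sum_{\bm y\in\F^d}\bm v(\bm y)\prod_{i=1}^d\tau(y_i)^{b_i}\in\cO.
\]
This transform is additive and injective, since its matrix is a tensor power of a Vandermonde matrix whose nodes differ by units. For a curve $f$ we have
\begin{equation}\label{eq:transform}
\hat{\bm v}_f(\bm b)=\sum_{x\in\F}\tau\Big(\prod_{i=1}^df_i(x)^{b_i}\Big).
\end{equation}

Put $\rho:=\lceil\log_2(Rd)\rceil$ and $w:=2\rho+1$. Among the digit positions $0,\ldots,s-1$, fix $\lfloor s/w\rfloor$ disjoint \emph{windows} of $w$ consecutive positions. A window is \emph{empty} for $\bm b$ if all of $b_1,\ldots,b_d$ have only zeros there. We claim that if $\bm b$ has at least $J$ empty windows, then $\hat{\bm v}_f(\bm b)=0$ for every curve $f$ of degree at most $R$.

Delete $J$ empty windows. The other $s-wJ$ positions form at most $J+1$ intervals. Say that the $j$th interval starts at position $\pi_j$ and has length $\ell_j$. Then $b_i=\sum_j2^{\pi_j}b_{ij}$ with $0\le b_{ij}<2^{\ell_j}$. Since squaring is additive in $\F$, we obtain
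\[
\prod_{i=1}^df_i(x)^{b_i}=\prod_jg_j\big(x^{2^{\pi_j}}\big)
\]
for polynomials $g_j$ of degree less than $Rd\,2^{\ell_j}\le2^{\ell_j+\rho}$.

Apply $\tau$, use Lemma~\ref{lem:teich}(ii) on each factor, and multiply out. Each resulting term has the form $(\prod_jc_j)\,\tau(x^{1/q})^E$, where $E=\sum_j2^{\pi_j}E_j$ and $\sigma(E_j)\le\ell_j+\rho+\val(c_j)$. Such a term is zero unless $\sum_j\val(c_j)\le J-1$. In that case
\[
\sigma(E)\le(s-wJ)+(J+1)\rho+(J-1)\le s-1,
\]
so its sum over $x$ vanishes by Lemma~\ref{lem:teich}(i). In view of \eqref{eq:transform}, this proves the claim.

Finally put $\beta:=2^{-wd}/(16w)$. For uniform $\bm b$, the number of empty windows is binomial with mean $2^{-wd}\lfloor s/w\rfloor=(16-o(1))\beta s$. For large $s$ this is at least $2J$. By a Chernoff bound, the fraction of $\bm b$ with fewer than $J$ empty windows is at most $e^{-(2-o(1))\beta s}\le Q^{-2\beta}$. The transform of every integer combination of curves is supported on these $\bm b$. So the size in question is at most $sJ\cdot Q^{d-2\beta}\le Q^{d-\beta}$.
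\end{proof}

\section{Random curves and small sets of rows}

For the sparse case we need to know that a small set cannot tell a random curve from $Q$ independent points. We also have to keep track of self-intersections.

Let $W\subseteq[M]$ and $Y_1,\ldots,Y_Q\in[M]$. Consider the \emph{hit} statements ``$Y_i=y$'' for $y\in W$ and the \emph{collision} statements ``$Y_i=Y_j$'' for $i<j$. The \emph{record} of the sequence is the set of those statements that are true.

\begin{lemma}\label{lem:record}
Fix an integer $r\ge1$. Let $M\ge Q^3$ and $|W|\le M/Q^2$. Let $\mathcal E$ be the record of $Q$ uniform, $2r$-wise independent points of $[M]$, and let $\mathcal E'$ be the record of $Q$ uniform, fully independent points. Then $\TV(\mathcal E,\mathcal E')=O_r(Q^{-\sqrt r/2})$.
\end{lemma}

\begin{proof}
A set $T$ of at most $r$ statements involves at most $2r$ points, so $P_T:=\Pr[T\subseteq\mathcal E]=\Pr[T\subseteq\mathcal E']$. Put $B:=\sum_{|T|=r}P_T$. For $|S|<r$, the Bonferroni inequalities give
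\[
\Big|\Pr[\mathcal E=S]-\sum_{T\supseteq S,\ |T|<r}(-1)^{|T\setminus S|}P_T\Big|\le\sum_{T\supseteq S,\ |T|=r}P_T.
\]
These errors add up to at most $(2^r-1)B$, and $\Pr[|\mathcal E|\ge r]\le B$. The same bounds hold for $\mathcal E'$. Hence $\TV(\mathcal E,\mathcal E')\le2^rB$.

It remains to bound $B$. Suppose that $|T|=r$, $P_T>0$, and $T$ involves $v$ indices. Each index occurs in at most one hit, so $r\le v+\binom v2\le v^2$. Classify such sets $T$ by their graph of collisions, with the indices that occur in hits marked. Up to relabeling there are $O_r(1)$ classes.

Within a class, sum over the choice of indices and of the points of $W$ that are hit. A component with $v'\ge2$ vertices contributes a factor of at most
\[
Q^{v'}M^{-(v'-1)}\le(Q^2/M)^{v'/2}\le Q^{-v'/2}.
\]
An isolated vertex is marked and contributes at most $Q|W|/M\le1/Q$. So each class contributes at most $Q^{-v/2}\le Q^{-\sqrt r/2}$.
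\end{proof}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\alpha\ge3$ is an integer. Put $d:=\lceil4/\varepsilon\rceil$ and let $s$ be minimal with $M:=Q^d\ge m$. Then $M\le2^dm$ and $Q^4\le M^\varepsilon$. We construct a random vector $\bm a\in\{0,1\}^{\F^d}$ with the following two properties.
\begin{enumerate}
\item[(a)] Its marginal on any set $V$ of at most $M/Q^4$ coordinates is within distance $M^{-\alpha}$ of $\Ber(p)^V$.
\item[(b)] Its support has size $o(M)$ modulo $q=2^{\lfloor\gamma s\rfloor}$, where $\gamma=\gamma(\varepsilon,\alpha)>0$.
\end{enumerate}
Let $\mu$ be the marginal of $\bm a$ on any $m$ coordinates. Since $m^{1-\varepsilon}\le M/Q^4$, property (a) shows that $\mu$ is $(m^{1-\varepsilon},m^{-\alpha})$-independent. By (b) and Lemma~\ref{lem:key}, with high probability $\disc(\bm A)\ge q/2\ge\frac14m^{\gamma/d}$. So $c:=\gamma/(2d)$ works.

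\medskip\noindent\emph{Case $p=\frac12$.}
Put $R:=d(\alpha+1)$ and write points as $(x,\bm y)\in\F\times\F^{d-1}$. Choose a uniform curve $f:\F\to\F^{d-1}$ of degree at most $R$. The \emph{blocks}
\[
\Gamma_{\bm z}:=\{(x,f(x)+\bm z):x\in\F\},\qquad\bm z\in\F^{d-1},
\]
partition $\F^d$. Choose independent uniform codewords $h_{\bm z}\in\mathcal C_R$, and set $\bm a(x,\bm y):=h_{\bm z}(x)$ for $(x,\bm y)\in\Gamma_{\bm z}$.

Given $f$, the marginal on $V$ is exactly uniform unless some block contains $R+1$ points of $V$. For $R+1$ given points to share a block, their first coordinates must be distinct, and then the probability is $Q^{-(d-1)R}$. Since $|V|\le Q^{d-2}$, the distance from uniform is at most
\[
Q^{(d-2)(R+1)}\cdot Q^{-(d-1)R}=Q^{d-2-R}\le M^{-\alpha}.
\]
This proves (a).

For (b), note that $\bm a=\sum_{\bm z}h_{\bm z}(x)\cdot\bm1_{\Gamma_{\bm z}}$ as a sum of integer vectors. Each $\bm1_{\Gamma_{\bm z}}$ is the incidence vector of a curve of degree at most $R$ in $\F^d$. Take $\beta$ from Lemma~\ref{lem:curves}, choose $0<\gamma\le\beta$ with $(eR/\gamma)^\gamma\le2^{\beta/2}$, and put $J:=\lfloor\gamma s\rfloor$. Let $H$ be the group generated by all curves of degree at most $R$ modulo $q=2^J$. By Lemma~\ref{lem:xor}, every possible $\bm a$ lies in $\sum_\psi\psi(x)\cdot H$ modulo $q$, where $\psi$ ranges over a fixed family of at most $(eRs/J)^J\le Q^{\beta/2}$ functions. Each summand is a homomorphic image of $H$. So the support has size at most $Q^{\beta/2}\cdot Q^{d-\beta}=o(M)$.

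\medskip\noindent\emph{Case $m^\varepsilon\le t\le m^{1-\varepsilon}$.}
Here $p=O(Q^{-4})$ and $pM=\Omega(Q^4)$. Put $r:=4(d(\alpha+1)+1)^2$ and $R:=2r$. Let $\mathcal N$ be the set of multiples of $Q$ in $[0,2pM]$. Draw $N$ from the binomial distribution with parameters $M$ and $p$, conditioned on $N\in\mathcal N$.

Start with the empty set and perform $N/Q$ rounds. In each round add the image of a uniform curve of degree at most $R$, conditioned on being injective and avoiding all earlier points. Let $\bm a$ be the indicator of the final set. It is a sum of incidence vectors of curves, so (b) follows from Lemma~\ref{lem:curves}.

To prove (a), let $\bm a'$ be the result of the same process with uniform \emph{functions} $\F\to\F^d$ in place of curves. We couple the two processes, using the same $N$. Suppose that before some round their current sets $P$ and $P'$ satisfy $P\cap V=P'\cap V$. Apply Lemma~\ref{lem:record} with $W:=V\cup P$, which has cardinality $O(M/Q^4)$. The record of a map determines which points of $V$ are in its image. It also determines whether the map is injective and avoids $P$, an event of probability at least $1-2/Q$.

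Consequently, after conditioning on this event, the intersection of the image with $V$ has the same distribution for a curve as for a function, up to distance $O(Q^{-\sqrt r/2})$. For a function, this distribution depends only on $|P|$ and $P\cap V$, so it is unchanged when $P$ is replaced by $P'$. There are at most $M$ rounds, and therefore
\[
\TV(\bm a_V,\bm a'_V)=O(MQ^{-\sqrt r/2})=O(M^{-\alpha}/Q).
\]

Finally, $\bm a'$ is distributed as $\Ber(p)^M$ conditioned on its weight lying in $\mathcal N$. For every $Q$th root of unity $\zeta\ne1$ we have $|1-p+p\zeta|^2\le1-8p/Q^2$. So under $\Ber(p)^M$, given any values on $V$, the weight is divisible by $Q$ with probability
\[
\frac1Q\pm(1-8p/Q^2)^{(M-|V|)/2}=\frac1Q\pm e^{-\Omega(Q^2)}.
\]
Also, the weight exceeds $2pM$ with probability $e^{-\Omega(Q^4)}$. Hence $\bm a'_V$ is within distance $e^{-\Omega(Q^2)}$ of $\Ber(p)^V$, and (a) follows.
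\end{proof}

The lower bound is not due to a few exceptional sets. Lemma~\ref{lem:key} also applies to every subfamily of $(1-\eta)m$ sets, and for a small constant $\eta>0$ we can afford a union bound over these subfamilies. So with high probability, every coloring has imbalance at least $m^c$ on a constant fraction of the sets.

\section{The upper bound}

We now prove Theorem~\ref{thm:upper}, and we assume its hypotheses throughout this section. As in~\cite{HR19}, we add an independent bounded noise vector. Here its purpose is to erase the difference between $\mu$ and the product distribution.

Put $\Delta:=\lceil\sqrt{12m/k}\rceil$ and $\kappa:=m^{-12}$. Let $\varphi:\Z\to[0,1]$ be proportional to $\max\{\Delta-|y|,0\}$, normalized by $\sum_y\varphi(y)^2=1$. A direct calculation gives
\[
\sum_y(\varphi(y)-\varphi(y-1))^2=\frac6{2\Delta^2+1}\le\frac3{\Delta^2}.
\]
Let $\bm\xi\in\Z^m$ have independent coordinates with $\Pr[\xi_i=y]=\varphi(y)^2$. Note that $\|\bm\xi\|_\infty\le\Delta-1$. The next proof uses the comparison with erasure channels from~\cite{PW17,Sam16}.

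\begin{lemma}\label{lem:noise}
For $\bm a\sim\mu$ and $\bm u\sim\Ber(p)^m$, both independent of $\bm\xi$, we have $\TV(\bm a+\bm\xi,\bm u+\bm\xi)\le\kappa$.
\end{lemma}

\begin{proof}
Put $P_0(y):=\varphi(y)^2$, $P_1(y):=\varphi(y-1)^2$ and $P_x:=(1-x)P_0+xP_1$. Both $\KL(P_x\|P_p)$ and $\KL(\Ber(x)\|\Ber(p))$ vanish at $x=p$, as do their first derivatives. The second derivative of the latter is $1/(x(1-x))$. For the former it is
\[
\sum_y\frac{(P_1(y)-P_0(y))^2}{P_x(y)}\le\frac1{x(1-x)}\sum_y\frac{(P_1(y)-P_0(y))^2}{P_0(y)+P_1(y)}\le\frac1{x(1-x)}\cdot\frac6{\Delta^2}.
\]
With $\eta:=k/(2m)$ we conclude that
\begin{equation}\label{eq:contraction}
\KL(P_x\|P_p)\le\eta\cdot\KL(\Ber(x)\|\Ber(p))\qquad\text{for all }x\in[0,1].
\end{equation}

The right hand side is the relative entropy obtained when a bit is revealed with probability $\eta$ and erased otherwise. Replace the additive noise by such an erasure, one coordinate at a time. The coordinates of $\bm u$ are independent. So by the chain rule and \eqref{eq:contraction}, applied conditionally on the other $m-1$ outputs, no replacement decreases the relative entropy. Hence
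\[
\KL(\bm a+\bm\xi\,\|\,\bm u+\bm\xi)\le\E_V\big[\KL(\bm a_V\|\bm u_V)\big],
\]
where $V$ contains each coordinate independently with probability $\eta$.

All likelihood ratios on the right are at most $p^{-m}\le m^m$, and $x\ln x\le m^2\max\{x-1,0\}$ for $0\le x\le m^m$. It follows that $\KL(\bm a_V\|\bm u_V)\le m^2\TV(\bm a_V,\bm u_V)$. Since $\Pr[|V|>k]\le e^{-k/6}\le m^{-26}$, the expectation is at most $2m^{-24}$. Pinsker's inequality finishes the proof.
\end{proof}

Next we show that the subset sums of the columns, thickened by the noise, fill most of a large box. We track the growth of the set of subset sums, in the spirit of Erd\H os and R\'enyi~\cite{ER65}. Put $N:=m^{14}$ and $K:=\{-m^3,\ldots,m^3\}^m$.

\begin{lemma}\label{lem:box}
Let $\bm A\sim\mu^N$ and
\[
\mathcal S(\bm A):=\{\bm A\bm z+\bm e:\bm z\in\{0,1\}^N,\ \bm e\in\Z^m,\ \|\bm e\|_\infty\le\Delta-1\}.
\]
With high probability there is a $\bm y\in\mathcal S(\bm A)$ such that $\mathcal S(\bm A)$ contains at least $90\%$ of $\bm y+K$.
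\end{lemma}

\begin{proof}
Let $\Sigma_j$ be the set of subset sums of the first $j$ columns, and put
\[
g_j:=\E_{\bm a\sim\mu}\Big[\frac{|(\Sigma_j+\bm a)\setminus\Sigma_j|}{|\Sigma_j|}\Big].
\]
We have $1/(1+x)\le1-x/2$ on $[0,1]$. So given the first $j$ columns, the expectation of $1/|\Sigma_{j+1}|$ is at most $(1-g_j/2)/|\Sigma_j|$. Iterating this and using $|\Sigma_N|\le(N+1)^m$, we get
\[
\Pr[g_0,\ldots,g_{N-1}>\kappa]\le(N+1)^m(1-\kappa/2)^N\le e^{-m}.
\]

Fix $\bm A$ and $j$ with $g_j\le\kappa$. Let $\bm Y$ be the sum of $\bm\xi$ and an independent uniform element of $\Sigma_j$. For a fresh sample $\bm a\sim\mu$ we have $\TV(\bm Y,\bm Y+\bm a)\le\kappa$, and so Lemma~\ref{lem:noise} gives $\TV(\bm Y,\bm Y+\bm u)\le2\kappa$. If $\bm U$ is the sum of $m^{11}$ independent copies of $\bm u$, then $\TV(\bm Y,\bm Y+\bm U)\le2/m$.

The coordinates of $\bm U$ are independent binomial variables with variance at least $m^{10}/2$. Shifting one of them by $1$ changes its distribution by $O(m^{-5})$. So for every $\bm v\in K$ we have $\TV(\bm U,\bm U+\bm v)=O(1/m)$, and hence $\TV(\bm Y,\bm Y+\bm v)=O(1/m)$. As $\bm Y$ always lies in $\mathcal S(\bm A)$, the vector $\bm Y+\bm v$ lies there with probability at least $0.9$. Now average over $\bm v\in K$ and pick a suitable value of $\bm Y$.
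\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\bm A=(\bm A_1,\bm A_2,\bm A_3)$, where the parts have $N$, $N$ and $n':=n-2N$ columns. Take $\bm y_1$ and $\bm y_2$ from Lemma~\ref{lem:box} for the first two parts. Let $\bm w\in\Z^m$ satisfy $\|\bm w\|_\infty\le m$. For uniform $\bm v\in K$, the vector $\bm w-\bm v$ lies in $K$ with probability at least $1-1/m$. So some $\bm v$ satisfies both $\bm y_1+\bm v\in\mathcal S(\bm A_1)$ and $\bm y_2+\bm w-\bm v\in\mathcal S(\bm A_2)$. Thus
\begin{equation}\label{eq:cover}
\bm y_1+\bm y_2+\bm w\in\mathcal S(\bm A_1)+\mathcal S(\bm A_2)\qquad\text{for all such }\bm w.
\end{equation}

We use $\bm A_3$ to move the target into this box. The matrix $\E[\bm a\bm a^T]$ is entrywise within $m^{-26}$ of $p(1-p)\bm I+p^2\bm1\bm1^T\succeq\frac1{2m}\bm I$. Applying Hoeffding's inequality to each entry, we get $\bm A_3\bm A_3^T\succeq\frac{n'}{4m}\bm I$ with high probability. Put
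\[
\bm g:=\tfrac12(\bm A_1\bm1+\bm A_2\bm1)-\bm y_1-\bm y_2\qquad\text{and}\qquad\bm\lambda:=\bm A_3^T(\bm A_3\bm A_3^T)^{-1}\bm g.
\]
Then $\|\bm g\|_\infty\le4N$, and so $\|\bm\lambda\|_\infty\le16m^2N/n'\le\frac12$. Therefore $\frac12\bm1+\bm\lambda$ lies in the polytope
\[
\big\{\bm z\in[0,1]^{n'}:\bm A_3\bm z=\tfrac12\bm A\bm1-\bm y_1-\bm y_2\big\}.
\]

A vertex of this polytope has at most $m$ fractional coordinates. Rounding them gives $\bm z_3\in\{0,1\}^{n'}$ such that $\frac12\bm A\bm1-\bm y_1-\bm y_2-\bm A_3\bm z_3$ has $\ell_\infty$-norm at most $m/2$. Let $\bm w$ be an integer vector nearest to this difference. By \eqref{eq:cover} we can extend $\bm z_3$ to $\bm z\in\{0,1\}^n$ with
\[
\big\|\bm A\bm z-\tfrac12\bm A\bm1\big\|_\infty\le\tfrac12+2(\Delta-1).
\]
The coloring $2\bm z-\bm1$ has discrepancy at most $4\Delta\le18\sqrt{m/k}$.
\end{proof}

\section{Open problems and conjectures}

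Our results locate the point at which polynomial discrepancy disappears, but they do not determine the exponent below that point. The proof of Theorem~\ref{thm:main} gives a constant $c$ that decays at least exponentially in $1/\varepsilon$, whereas Theorem~\ref{thm:upper} only rules out $c>\varepsilon/2$.

\begin{question}
For fixed $\alpha$, does Theorem~\ref{thm:main} hold with $c=\varepsilon^{O(1)}$?
\end{question}

The error $m^{-\alpha}$ comes from the rare event that a curve has many points among the rows under inspection. We do not know how to remove it, and Theorem~\ref{thm:exact} stops growing once $k$ is a fixed power of $m$.

\begin{question}
Let $p=\frac12$ and let $n$ be a large polynomial in $m$. Does exact $m^{0.01}$-wise independence imply discrepancy $O(1)$ with high probability?
\end{question}

Finally, our sparse examples need $t\ge m^\varepsilon$, while the theorem of Hoberg and Rothvoss reaches down to logarithmic frequencies. Our construction rests on the algebra of locally correctable codes of high rate, and smaller frequencies seem to call for a different idea.

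\begin{question}
Let $t$ be polylogarithmic in $m$, and let $n$ be a large polynomial in $m$. Can a $(4,0)$-independent distribution give discrepancy $t^{\Omega(1)}$ with high probability?
\end{question}

\begin{thebibliography}{ANW22}

\bibitem[AN08]{AN08}
N.~Alon and A.~Nussboim. $k$-wise independent random graphs. In \emph{FOCS}, 2008.

\bibitem[ANW22]{ANW22}
D.~J. Altschuler and J.~Niles-Weed. The discrepancy of random rectangular matrices. \emph{Random Struct. Algorithms}, 60(4):551--593, 2022.

\bibitem[CSX06]{CSX06}
D.~B. Chandler, P.~Sin, and Q.~Xiang. The invariant factors of the incidence matrices of points and subspaces in $\mathrm{PG}(n,q)$ and $\mathrm{AG}(n,q)$. \emph{Trans. Amer. Math. Soc.}, 358, 2006.

\bibitem[EL19]{EL19}
E.~Ezra and S.~Lovett. On the Beck--Fiala conjecture for random set systems. \emph{Random Struct. Algorithms}, 54(4), 2019.

\bibitem[ER65]{ER65}
P.~Erd\H os and A.~R\'enyi. Probabilistic methods in group theory. \emph{J. Analyse Math.}, 14, 1965.

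\bibitem[FS20]{FS20}
C.~Franks and M.~Saks. On the discrepancy of random matrices with many columns. \emph{Random Struct. Algorithms}, 57(1), 2020.

\bibitem[GKS13]{GKS13}
A.~Guo, S.~Kopparty, and M.~Sudan. New affine-invariant codes from lifting. In \emph{ITCS}, 2013.

\bibitem[HR19]{HR19}
R.~Hoberg and T.~Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. In \emph{SODA}, 2019. arXiv:1806.04484.

\bibitem[LN21]{LN21}
J.~Lavauzelle and J.~Nardi. Weighted lifted codes: local correctabilities and application to robust private information retrieval. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

\bibitem[NN93]{NN93}
J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM J. Comput.}, 22(4), 1993.

\bibitem[Pot18]{Pot18}
A.~Potukuchi. Discrepancy in random hypergraph models. arXiv preprint, 2018.

\bibitem[PW17]{PW17}
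Y.~Polyanskiy and Y.~Wu. Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.

\bibitem[Sam16]{Sam16}
A.~Samorodnitsky. On the entropy of a noisy function. \emph{IEEE Trans. Inform. Theory}, 62, 2016.

\bibitem[Spe85]{Spe85}
J.~Spencer. Six standard deviations suffice. \emph{Trans. Amer. Math. Soc.}, 289(2):679--706, 1985.

\bibitem[War90]{War90}
H.~N. Ward. Weight polarization and divisibility. \emph{Discrete Math.}, 83, 1990.

\end{thebibliography}
\end{document}
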